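# When Does a Model Zoo Stop Growing? Three Growth Rates for Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many models a continual learner needs when tasks compete for the capacity of each model. The only assumption is local: among any $p$ tasks, some $b$ can be fitted by one model. Tasks may be noisy, and they need not share an input distribution, an optimal classifier or a clustering. For every class of binary classifiers and every $b$, the number of frozen models needed for $n$ tasks in random order is constant, $\Theta(\log n)$ or $\Theta(n)$. The rate is decided by the Littlestone dimension and by a *competition dimension*, which is at most the VC dimension $d$. For $b>d$ we also find the optimal exponent in the dependence on accuracy. Finally, we use boosting across tasks to build learners with logarithmic or constant growth in which each model sees only a few tasks.

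## 1 Introduction

Ramesh and Chaudhari (2022) observed that tasks can help or hurt each other when they share a model. Their learner, Model Zoo, responds by training a new model on a small group of tasks in every episode and then freezing it. It performs well, but it grows forever.

Existing guarantees of slower growth start from a global assumption, for instance that a few classifiers or features already explain every task. A learner that trains small groups of tasks sees only local evidence. We ask when synergy within small groups forces a small zoo to exist, and whether such a zoo can be built one task at a time. We obtain the following results.

**1. A classification of growth rates.** We answer both questions for every class of binary classifiers and every group size $b$ (Theorem 2). Each class has an exact critical group size. Below it, linear growth is unavoidable, even in hindsight. From it onwards, a bounded number of models serves any number of tasks. A learner that freezes its models then needs constant or logarithmic growth in random order, and constant or linear growth in the worst order.

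**2. The size of the zoo.** For $b>d$, serving half of the tasks to tolerance $\epsilon$ takes $\Theta(\epsilon^{-d/(b-d)})$ models in the worst case (Theorem 6). For noiseless tasks, voting among models removes the dependence on $\epsilon$ (Theorem 7).

**3. Algorithms.** Among any $d+1$ synergistic tasks, one is solved by a bounded list of classifiers computed from the other $d$. This gives a learner with logarithmic growth that never trains a model on more than $d$ tasks. A variant for classes of finite Littlestone dimension grows in at most $p-1$ episodes (Theorem 9).

**4. A second look at isolated training.** For any pool of tasks, either a bounded zoo suffices, or the pool contains arbitrarily large sets on which exact fitting needs a number of models proportional to the number of tasks (Corollary 4).

## 2 A theoretical analysis of how fast a zoo must grow

We first set up the problem and define the competition dimension. We then state the classification and its quantitative refinements. Proofs are in Appendix A.

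### 2.1 Problem formulation

Let $H$ be a nonempty class of functions $X\to\{\pm1\}$, with VC dimension $d$ and Littlestone dimension $L$. We take $X$ countable to avoid questions of measurability.

A *task* is a distribution $P$ on $X\times\{\pm1\}$ together with a target risk $a\in[0,1]$. The target could be, for example, the risk achieved by training the task in isolation. Write $e_P(h)=P(h(x)\ne y)$. A classifier *fits* the task if $e_P(h)\le a$, and *$\epsilon$-fits* it if $e_P(h)\le a+\epsilon$.

Tasks are *synergistic* if one $h\in H$ fits all of them. For $p\ge b\ge1$, a family of tasks is **$(p,b)$-synergistic** if every list of $p$ of its tasks, repetitions allowed, has $b$ synergistic entries. In particular, each task can be fitted alone. The case $p=b$ says that any $b$ tasks can be trained together. Larger $p$ permits direct conflicts. For instance, $k$ clusters with one classifier each satisfy the condition with $p=k(b-1)+1$.

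A *zoo* is a finite subset of $H$. It *serves* a task if some function of its members' predictions $\epsilon$-fits the task. This function may depend on the task, so it includes selecting one model and averaging several.

In each episode, a continual learner receives a task $(P,a)$ and may add models to its zoo. It never changes or removes a model, and after each episode it must serve every task seen so far. We study three worst-case sizes over $(p,b)$-synergistic families of $n$ tasks:

- $Z_{\rm off}(n)$ is the size of the smallest zoo chosen in hindsight.
- $Z_{\rm rand}(n)$ is the expected final size for the best continual learner when the order is uniformly random.
- $Z_{\rm any}(n)$ is the expected final size for the best continual learner when the order is the worst one.

### 2.2 Counting the independent choices that a model can make

**Definition 1 (Competition dimension).** A *ruler* of length $N$ is a sequence $x_1,\dots,x_N\in X$ with two signs $\lambda,\sigma$. A hypothesis *marks* position $i$ if

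$$
h(x_j)=\begin{cases}\lambda & j<i,\\ \sigma & j=i,\\ -\sigma & j>i.\end{cases}
$$

A collection of $b$ rulers is *independent* if, for every $(i_1,\dots,i_b)\in[N]^b$, some $h\in H$ marks $i_r$ on ruler $r$ for all $r$. The *competition dimension* $g(H)$ is the supremum of the $b\ge0$ for which $H$ has $b$ independent rulers of every length.

A ruler is a copy of thresholds if $\lambda=\sigma$, and a copy of point functions otherwise. Independent rulers give $N^b$ labelings of $bN$ inputs, so Sauer's lemma gives $g(H)\le d$. If $d=\infty$, then $g(H)=\infty$.

Finite classes have $g=0$, and thresholds have $g=1$. Affine halfspaces on $\mathbb Q^D$ have $g=D$: the coordinate axes carry independent rulers, and $m$ inputs have only $O(m^D)$ labelings.

### 2.3 There are only three growth rates

**Theorem 2 (Growth of the zoo).** Fix any class $H$, integers $p\ge b\ge1$, and $0<\epsilon\le2^{-b-1}$. As $n\to\infty$:

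| Condition | $Z_{\rm off}(n)$ | $Z_{\rm rand}(n)$ | $Z_{\rm any}(n)$ |
|---|---|---|---|
| $b\le g(H)$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $b>g(H)$ and $L=\infty$ | $O(1)$ | $\Theta(\log n)$ | $\Theta(n)$ |
| $b>g(H)$ and $L<\infty$ | $O(1)$ | $O(1)$ | $O(1)$ |

The constants depend only on $H,p,b,\epsilon$. The upper bounds hold for every $\epsilon>0$ and serve each task with a single model. The continual learners with sublinear growth do not know $n$, and they store only $O(1)$ past tasks. The lower bounds hold already for $p=b$.

**Remark 3 (A zoo grows for two separate reasons).** The dimension $g$ governs growth caused by competition, which hindsight cannot prevent. The dimension $L$ governs growth caused by freezing a model before later tasks are known. The lower bounds in the middle row hold even when one hypothesis fits the whole stream perfectly.

**Corollary 4 (A bounded zoo, or almost isolated training).** Let $g=g(H)<\infty$, and take any pool of tasks, each of which can be fitted alone. At least one of the following holds.

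1. For every $\epsilon>0$ there is a $K$ such that any finitely many tasks from the pool are served by $K$ models.
2. For every $n$, the pool contains $n$ tasks of which no hypothesis fits more than $g$.

The upper bounds also apply to the architecture of Model Zoo, which has a shared feature generator and task-specific heads. Let $f(\theta,\eta,x)\in\{\pm1\}$ have shared weights $\theta\in\mathbb R^D$ and finitely many head weights $\eta$. Assume that $\{f=+1\}$ is semialgebraic, as it is for ReLU networks. Say that $\theta$ fits, or $\epsilon$-fits, a task if it does so with some head.

**Corollary 5 (Only the shared weights count).** If the tasks are $(p,D+1)$-synergistic in this sense, then $O(1)$ feature generators suffice to $\epsilon$-fit them all. In random order, a continual learner needs $O(\log n)$ frozen feature generators in expectation.

### 2.4 How the size depends on accuracy

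When $b$ exceeds the VC dimension, the bounds become explicit.

**Theorem 6 (The price of accuracy).** Let $b>d\ge1$ and $0<\epsilon\le1$, and put

$$
m=\left\lceil p\,(30p/\epsilon)^{d/(b-d)}\right\rceil .
$$

Under any probability weighting of a finite $(p,b)$-synergistic family, some $h\in H$ $\epsilon$-fits tasks of total weight at least $1/(2m)$. Hence $\lceil2m\ln(1/\delta)\rceil$ models serve all but a $\delta$ fraction of the tasks.

The exponent is optimal. For all $b>d\ge1$ and all small enough $\epsilon$, some class of VC dimension at most $d$ has a $(b,b)$-synergistic family in which serving half of the tasks takes $\Omega_{b,d}(\epsilon^{-d/(b-d)})$ models.

In particular, synergy in groups of any fixed size does not imply that one model suffices, even when $d=1$.

**Theorem 7 (Voting removes the price for noiseless tasks).** Let $b>g(H)$. There is a $K=K(H,p,b)$, independent of $\epsilon$, such that every finite $(p,b)$-synergistic family with targets $a=0$ is served by $K$ models. Each task uses its own weighted majority vote.

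## 3 A zoo that trains on few tasks at a time

The learners behind Theorem 2 may train on many more than $b$ tasks at once. We now respect a budget of $b-1$ tasks per model, for $b=d+1$ or $b=L+1$. In this section, zoo members may lie outside $H$, and we assume $d\ge1$.

**Predicting one label from the others.** A *leave-one-out predictor with edge $\gamma>0$* consists of functions $\pi_0,\dots,\pi_k$ with values in $[-1,1]$. The function $\pi_i$ sees the inputs $x_0,\dots,x_k$ and all labels except $y_i$. Whenever the labels come from some $h\in H$, we require

$$
\sum_{i=0}^k y_i\,\pi_i\ \ge\ \gamma. \tag{1}
$$

The predictor is *causal* if $\pi_i$ ignores $(x_j,y_j)$ for all $j>i$.

**Boosting across tasks.** Suppose that each slot $j\ne i$ holds an unlabeled sample $S_j\in X^s$. A *rule* for slot $i$ is the function of $x_i$ obtained from $\pi_i$ by fixing every other $x_j\in S_j$ and $y_j\in\{\pm1\}$. Let $\mathcal Z_i$ be the list of all signs of sums of $R$ rules, where

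$$
R=\lfloor2(k+1)^2\gamma^{-2}\ln s\rfloor+1 .
$$

Its size is at most $\Lambda=(2s)^{kR}=\exp(O(\log^2 s))$. It does not depend on $S_i$. For a causal predictor, it depends only on $S_0,\dots,S_{i-1}$.

**Lemma 8 (One task is learned from the others).**

1. A leave-one-out predictor exists for $k=d$, and a causal one exists for $k=L$, whenever these dimensions are finite.
2. For all samples $S_0,\dots,S_k$ and every $h\in H$, there is an $i$ such that some member of $\mathcal Z_i$ agrees with $h$ on all of $S_i$.

The number of other tasks needed does not depend on $\epsilon$. Higher accuracy only makes the list longer.

**Theorem 9 (Continual learning with a fixed training budget).** Fix $\epsilon>0$.

1. Let $d<\infty$. On $(p,d+1)$-synergistic tasks in random order, there is a learner with expected zoo size $O(\log n)$ that computes each model from at most $d$ tasks.
2. Let $L<\infty$. On $(p,L+1)$-synergistic tasks in any order, there is a learner with zoo size $O(1)$ that computes each model from at most $L$ tasks. Its zoo grows in at most $p-1$ episodes.

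Both learners store at most $p-1$ tasks.

## 4 Related work

**Theoretical work on growing learners.** Balcan, Blum and Vempala (2015) assume a shared low-dimensional representation. Pentina and Urner (2016) bound the size of a lifelong ensemble through an effective dimension of the whole task sequence. Deng and Qiao (2024) assume that $k$ classifiers fit all tasks. Here the existence of a few good models is a conclusion. Chen, Papadimitriou and Peng (2022) bound memory in bits for jointly realizable tasks without task identity. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) study the separate, statistical difficulty of deciding which tasks to pool.

**Helly-type theorems.** The closest mathematical work is the $(p,q)$-theorem of Alon and Kleitman (1992) and its VC version by Matoušek (2004). Holmsen and Patáková (2024) treat separable convexity spaces. We follow Alon and Kleitman in passing from a heavy point to a small cover by duality and nets. The sampling argument that isolates a group of tasks is Matoušek's.

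For $b$ above the exponent of the growth function of $H$, the bound $Z_{\rm off}=O(1)$ can be deduced from Matoušek's theorem after our discretization step. The same holds for the first claim of Corollary 5. We add the exact threshold for each class, the classification for frozen learners, the optimal exponent in $\epsilon$, and the construction of models from few tasks.

**Sources of the techniques.** Independent rulers are a finite version of the patterns that define dp-rank in model theory; see Guingona and Hill (2014). Assos et al. (2023) bound the failures of a consistent learner through thresholds. Our phases follow Clarkson (1995), and nested intervals are a standard hard instance for online hitting sets (Even and Smorodinsky, 2014). Lemma 8 combines leave-one-out prediction (Haussler, Littlestone and Warmuth, 1994) with boosting by multiplicative weights (Freund and Schapire, 1996). Bairaktari et al. (2023) boost several tasks simultaneously for a different purpose, to learn shared features.

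## 5 Discussion

Whether a zoo can stop growing is a local property of the tasks, provided that the groups examined are larger than the competition dimension. Smaller groups can all look synergistic while the family needs linearly many models. Above the threshold, any further growth in $n$ is the cost of freezing models.

The results count models and make no claim about running time. The constants in Theorem 2 come from Ramsey's theorem and are very large. Its lower bounds concern zoos whose members belong to $H$. It remains open whether the training budgets in Theorem 9 can be reduced to $g(H)$.

## A Proofs

### A.1 Standard tools

**(T1) Growth.** A class of VC dimension $d$ labels $m$ inputs in at most $(m+1)^d$ ways. Its dual VC dimension $d^*$ is less than $2^{d+1}$ (Assouad, 1983).

**(T2) Approximations and nets** (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). Let a set system have VC dimension at most $v$. There is an $s=s(v,\epsilon)$ such that every distribution has a list of $s$ points whose frequencies approximate the probability of every set to within $\epsilon$. Also, $s\ge8/\epsilon$ independent draws miss some set of mass at least $\epsilon$ with probability at most $2(2s+1)^v2^{-\epsilon s/2}$.

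**(T3) Packing** (Haussler, 1995). Under any input distribution, a subset of $H$ whose members pairwise disagree with probability at least $\delta$ has size at most $e(d+1)(2e/\delta)^d$.

**(T4) Ramsey's theorem.** For all $k,c,N$ there is an $m$ such that every $c$-coloring of the $k$-subsets of $[m]$ is constant on the $k$-subsets of some $N$-element set. We call this set *homogeneous*.

**(T5) Littlestone dimension.** We have $L=\infty$ exactly when there are arbitrarily long rulers with $\lambda=\sigma$ on which every position is marked by some hypothesis (Shelah and Hodges; see Alon et al., 2019). If $L<\infty$, a deterministic online predictor makes at most $L$ mistakes on every sequence labeled by a member of $H$ (Littlestone, 1988).

**(T6) Multiplicative weights** (Cesa-Bianchi and Lugosi, 2006). For any sequence $u^t:[s]\to[-1,1]$, one can choose distributions $D^t$, each depending only on $u^1,\dots,u^{t-1}$, such that

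$$
\min_j\frac1R\sum_{t=1}^R u^t(j)\ \ge\ \frac1R\sum_{t=1}^R\mathbb E_{D^t}u^t-\sqrt{\frac{2\ln s}{R}} .
$$

### A.2 Upper bounds in Theorem 2

Training one model per task gives all the $O(n)$ bounds. Assume from now on that $b>g(H)$, so $d<\infty$.

**Discretization.** A *finite task* is a pair $\tau=(S,t)$, where $S$ is a list of $s$ labeled examples and $t\in\{0,\dots,s\}$. A hypothesis fits $\tau$ if it makes at most $t$ mistakes on $S$.

Given $(P,a)$, use (T2) to choose $S$ so that empirical and population risks differ by at most $\epsilon/2$ on all of $H$. Here $s$ depends only on $d$ and $\epsilon$. Put $t=\min\{s,\lfloor s(a+\epsilon/2)\rfloor\}$. For $h\in H$,

$$
h\text{ fits }(P,a)\ \Longrightarrow\ h\text{ fits }(S,t)\ \Longrightarrow\ h\ \epsilon\text{-fits }(P,a).
$$

So the finite tasks are $(p,b)$-synergistic, and it suffices to fit each of them by some member of the zoo.

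**Lemma 10.** There is a $\beta=\beta(H,p,b,s)>0$ with the following property. Under any probability weighting of a finite $(p,b)$-synergistic family of finite tasks of size $s$, some $h\in H$ fits weight at least $\beta$.

*Proof.* Choose $N\ge\max\{2,p\}$ such that $H$ has no $b$ independent rulers of length $N$. Let $m$ be given by (T4) for $(b+1)$-subsets, $(1+2^{(b+1)s})^{b+1}$ colors, and homogeneous size $bN+1$. Put $\beta=m^{-(b+1)}$, and suppose that every hypothesis fits weight less than $\beta$.

Draw $\tau_1,\dots,\tau_m$ independently from the weighting. For each $b$-subset $I\subseteq[m]$ that indexes synergistic tasks, choose a hypothesis $h_I$ fitting them, as a function of those tasks only. For $j\notin I$, the probability that $h_I$ exists and fits $\tau_j$ is less than $\beta$. By a union bound, we can fix a draw in which

$$
\text{every }h_I\text{ fits }\tau_j\text{ exactly when }j\in I. \tag{2}
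$$

Color $J=\{j_0<\dots<j_b\}$ as follows. For each $r$, record whether $J\setminus\{j_r\}$ is synergistic. If it is, also record the $(b+1)\times s$ table of predictions of $h_{J\setminus\{j_r\}}$ on the tasks in $J$. Take a homogeneous set and rename its elements $1,\dots,bN+1$ in order.

Since $bN\ge p$, some $b$-subset of $[bN]$ is synergistic. Adjoining the index $bN+1$ and using homogeneity shows that all $b$-subsets of $[bN]$ are synergistic. Homogeneity also gives vectors $u_1,\dots,u_b,v_0,\dots,v_b\in\{\pm1\}^s$ such that, for every $I=\{i_1<\dots<i_b\}\subseteq[bN]$:

- the predictions of $h_I$ on $\tau_{i_r}$ are $u_r$;
- its predictions on $\tau_j$, for $j\notin I$, are $v_r$, where $r$ is the number of elements of $I$ below $j$.

Split $[bN]$ into $b$ consecutive blocks of length $N$, and consider the sets $I$ with one element $i_r$ in each block $r$. Within block $r$, the predictions are $v_{r-1}$ before $i_r$, then $u_r$ at $i_r$, and $v_r$ after $i_r$.

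Let $j$ be the second index of block $r$. By (2), $h_I$ fits $\tau_j$ when $i_r=j$ and does not when $i_r=j-1$. Hence $u_r\ne v_r$. Choose a coordinate $c$ where they differ. The $c$-th inputs of the tasks in block $r$ form a ruler with $\lambda=v_{r-1}(c)$ and $\sigma=u_r(c)$, and $h_I$ marks the position of $i_r$ on it. These $b$ rulers are independent, a contradiction. ∎

**Lemma 11.** There is a $K=K(H,p,b,s)$ such that, for every family as in Lemma 10, some $K$ hypotheses together fit all its tasks.

*Proof.* By Lemma 10 and the minimax theorem, some finitely supported distribution on $H$ gives mass at least $\beta$ to every set $A_\tau=\{h:h\text{ fits }\tau\}$.

On any $k$ hypotheses, an input produces one of at most $(k+1)^{d^*}$ prediction vectors. So the sets $A_\tau$ have at most $(s+1)\big(2(k+1)^{d^*}\big)^s$ traces on these hypotheses. This is polynomial in $k$, so their VC dimension is bounded in terms of $s$ and $d$. By (T2), a bounded number of hypotheses meets every $A_\tau$. ∎

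This proves $Z_{\rm off}(n)=O(1)$.

**Any order, when $L<\infty$.** Call an arriving finite task a *failure* if no zoo member fits it. The learner stores the failures $\tau_1,\tau_2,\dots$. At the $j$-th failure, it adds a tuple $Z_j\in H^K$ whose members together fit $\tau_1,\dots,\tau_j$. Thus some member of $Z_j$ fits $\tau_i$ exactly when $i\le j$.

Color each pair $i<j$ by two $K\times s$ tables: the predictions $A$ of $Z_j$ on $\tau_i$, and the predictions $B$ of $Z_i$ on $\tau_j$. Suppose that there is a homogeneous set of size $2N\ge4$, renamed $1,\dots,2N$. Some member of $Z_3$ fits $\tau_2$ and no member of $Z_1$ does, so $A\ne B$.An entry where $A$ and $B$ differ gives hypotheses $h_j$, inputs $x_i$ and a sign $\sigma$ with $h_j(x_i)=\sigma$ for $i<j$ and $h_j(x_i)=-\sigma$ for $i>j$. The inputs with odd indices form a ruler with $\lambda=\sigma$, and the hypotheses with even indices mark all its positions. By (T5), $N$ is bounded. By (T4), so is the number of failures.

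**Random order.** The following lemma is used twice. Fix a meaning for "a classifier covers a task", under which each task can be covered using that task alone.

**Lemma 12.** Suppose that a procedure turns $q$ tasks into at most $K'$ classifiers. Suppose also that for every subfamily $U$ with $|U|>q$, running it on $q$ tasks drawn without replacement from $U$ leaves, in expectation, at most $(1-\alpha)|U|$ of the other tasks of $U$ uncovered. Then a continual learner that stores at most $q$ tasks has, in random order, expected size at most

$$
(q+K')\left(1+\frac{1+\ln n}{\alpha}\right).
$$

*Proof.* Work in phases. Let $U$ be the set of tasks in the family that the zoo does not cover at the start of a phase. None of them has arrived yet, and their order is uniform given the past.

When a task of $U$ arrives, store it and add a classifier that covers it. After $q$ such arrivals, add the output of the procedure, clear the store and start a new phase.

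Each phase multiplies the expected size of $U$ by at most $1-\alpha$. So the expected number of phases with $U\ne\emptyset$ is at most

$$
\sum_{j\ge0}\min\{1,n(1-\alpha)^j\}\le1+\frac{1+\ln n}{\alpha}. \qquad\blacksquare
$$

Apply this to finite tasks, where covering means fitting and the procedure is Lemma 11. For $Z\in H^K$, let $B_Z$ be the set of tasks that no member of $Z$ fits. These sets have at most $(ms+1)^{dK}$ traces on $m$ tasks, so their VC dimension is bounded.

By (T2), there is a constant $q$ such that, with probability at least $1/2$, the $q$ draws meet every $B_Z$ that contains at least half of $U$. Drawing without replacement only helps. On this event the procedure covers at least half of $U$, so we may take $\alpha=1/4$. Hence $Z_{\rm rand}(n)=O(\log n)$.

### A.3 Lower bounds in Theorem 2

**Infinite VC dimension.** Identify a shattered set with $\{\pm1\}^n$. Task $i$ has uniform input $x$, label $x_i$, and target $\frac12-2^{-b}$. For a nonempty $I$ with $|I|\le b$, the conjunction of the coordinates in $I$ has risk $\frac12-2^{-|I|}$ on each task in $I$. So the family is $(b,b)$-synergistic.

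Let $W$ be the vector of predictions of a zoo with $K$ members that serves all tasks. Each $x_i$ is predicted from $W$ with error at most $\frac12-2^{-b-1}$. By Fano's inequality, the mutual information $I(x_i;W)$ is at least a constant $c_b>0$. The coordinates are independent, so

$$
nc_b\le\sum_iI(x_i;W)\le K .
$$

**Few sign changes.** Assume now that $d<\infty$. Every sufficiently long sequence of inputs has a subsequence of any prescribed length along which every $h\in H$ changes sign at most $2d$ times.

To see this, color each $(d+1)$-subset of positions by a labeling that $H$ omits on it, and apply (T4). A string with $2d+1$ sign changes contains every pattern of length $d+1$ as a subsequence, including the omitted one.

Subsequences of independent rulers are independent, so we may assume this property for our rulers.

**The case $b\le g(H)$.** Take $b$ independent rulers $(x_{r,j})_{j\le2n}$ with signs $\lambda_r,\sigma_r$. Task $i$ is uniform on the $2b$ examples

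$$
(x_{r,2i-1},\sigma_r),\qquad(x_{r,2i},-\sigma_r),\qquad r\in[b],
$$

and has target $\frac12-\frac1{2b}$. A classifier that is constant on one of these $b$ pairs errs on exactly one of its two examples.

Given tasks $i_1,\dots,i_b$, take $h$ that marks $2i_r-1$ on ruler $r$ for each $r$. On task $i_r$, this hypothesis labels pair $r$ correctly. On every other pair it is either correct or constant. So it fits all $b$ tasks.

Since $\epsilon<1/(2b)$, a zoo can serve task $i$ only if some member changes sign on one of the task's pairs. Each member does so for at most $2bd$ tasks. Hence $Z_{\rm off}(n)\ge n/(2bd)$, and the other two sizes are at least as large.

**The case $L=\infty$.** Put $M=4dn$. By (T5), take a ruler $x_0,\dots,x_{M^n}$ with $\lambda=\sigma$, all positions marked, and at most $2d$ sign changes per hypothesis.

Let $I_0=[0,M^n]$, and choose $I_j$ uniformly among the $M$ equal subintervals of $I_{j-1}$. If $I_j=[l,r]$, task $j$ is uniform on $(x_l,\sigma)$ and $(x_r,-\sigma)$, with target $0$. The hypothesis that marks the left end of $I_n$ fits all $n$ tasks. A zoo serves task $j$ only if some member changes sign within $I_j$.

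Call an episode a *record* if its task index $j$ exceeds all earlier ones. Condition on the order, the learner's randomness and $I_1,\dots,I_{j-1}$. The current zoo is then determined, while $I_j$ is still uniform. If the zoo has fewer than $n$ members, at most $2dn=M/2$ of the candidates for $I_j$ contain a sign change.

So at each record, with probability at least $1/2$, the learner adds a model or already has $n$ models. The final size is at least the number of records at which this happens. There are $n$ records in increasing order, and $\sum_{t\le n}1/t$ in expectation in random order. Therefore

$$
Z_{\rm any}(n)\ge n/2,\qquad Z_{\rm rand}(n)\ge\tfrac12\ln n .
$$

This completes the proof of Theorem 2. ∎

### A.4 Proofs of Corollaries 4 and 5

*Corollary 4.* Suppose that the second alternative fails for $n_0$. A list of $gn_0+1$ tasks either repeats one task $g+1$ times or contains $n_0$ distinct tasks. In both cases it has $g+1$ synergistic entries. Apply Theorem 2 with $b=g+1$. ∎

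*Corollary 5.* We use two facts from Basu, Pollack and Roy (2006). Quantifiers can be eliminated from a semialgebraic formula. Also, $m$ polynomials of bounded degree in $D$ variables have $O(m^D)$ sign patterns.

The predictors $f(\theta,\eta,\cdot)$ therefore have finite VC dimension, and discretization applies to them. Eliminating the quantifier over $\eta$ shows that "$\theta$ fits the finite task $\tau$" is a Boolean combination of boundedly many polynomial inequalities of bounded degree in $\theta$.

Let $H'$ be the class of these predicates, indexed by $\theta$, with finite tasks as inputs. It has $O(m^D)$ labelings of $m$ inputs, so $g(H')\le D$. Apply Theorem 2 to $H'$, representing $\tau$ by the single example $(\tau,+1)$ with target $0$. ∎

### A.5 Proofs of Theorems 6 and 7

*Theorem 6, upper bound.* Suppose that every hypothesis $\epsilon$-fits weight less than $1/(2m)$. Draw $m$ tasks independently, and choose the hypotheses $h_I$ as in Lemma 10. Every $p$-subset of $[m]$ contains a synergistic $b$-subset. By double counting, there are at least $\binom mb/\binom pb\ge(m/p)^b$ such $b$-subsets.

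Call $I$ *isolated* if $h_I$ exists and $\epsilon$-fits no drawn task outside $I$. Given the tasks in a synergistic $I$, this has probability at least $1/2$. So some draw has at least $\frac12(m/p)^b$ isolated sets.

Let $I\ne I'$ be isolated. On a task in $I\setminus I'$, and on a task in $I'\setminus I$, the risks of $h_I$ and $h_{I'}$ differ by more than $\epsilon$. Hence the two hypotheses disagree with probability more than $2\epsilon/m$ under the uniform mixture of the $m$ tasks. By (T3), together with $2e(d+1)\le(4e)^d$ and $4e^2<30$,

$$
(m/p)^b\le2e(d+1)(em/\epsilon)^d<(30m/\epsilon)^d .
$$

Thus $m<p(30p/\epsilon)^{d/(b-d)}$, a contradiction. Applying the claim repeatedly to the unserved tasks leaves a fraction at most $e^{-k/(2m)}$ after $k$ models.

*Theorem 6, lower bound.* For $n\ge b$, put $s=\lceil(2^bn^{b-d})^{1/d}\rceil$ and $X=([n]\times[s])\cup\{\bot\}$. For each $b$-subset $I\subseteq[n]$, we choose a map $c_I:I\to[s]$ so that any two of their graphs share fewer than $d$ points.

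These maps can be chosen one at a time. A uniformly random $c_I$ shares $d$ points with some earlier graph with probability at most

$$
\binom bd\binom{n-d}{b-d}s^{-d}<1 .
$$

Let $h_I$ be $+1$ exactly on the graph of $c_I$. Shattering $d+1$ inputs would require two graphs with $d$ common points. So the class has VC dimension at most $d$.

Task $i$ puts half of its mass uniformly on $\{i\}\times[s]$ with label $+1$, and half on $\bot$ with label $-1$. Its target is $\frac12-\frac1{2s}$. Then $h_I$ fits every task in $I$, and it is constant on the inputs of every other task.

If $\epsilon<1/(2s)$, a zoo can serve task $i$ only if it contains some $h_I$ with $i\in I$. Serving half of the tasks therefore takes $n/(2b)$ models. The largest $n$ with $s<1/(2\epsilon)$ is $\Theta_{b,d}(\epsilon^{-d/(b-d)})$. ∎

*Theorem 7.* By (T2), there is an $s=s(d)$ such that every distribution on examples has $s$ examples in its support that meet the error set of every $h\in H$ with risk at least $1/3$.

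For each task $i$, choose a finite subset $F_i$ of its support with mass at least $1-\epsilon$. A hypothesis that fits task $i$ is correct on all of $F_i$. Hence the finite tasks $(S,0)$, over all $i$ and all $S\in F_i^s$, are $(p,b)$-synergistic. Lemma 11 gives $K$ hypotheses that together fit them all, and $K$ does not depend on $\epsilon$.

By the choice of $s$, under every distribution on $F_i$ one of these hypotheses has risk below $1/3$. The minimax theorem gives weights on the zoo under which each example of $F_i$ is misclassified by weight at most $1/3$. The weighted majority is therefore correct on all of $F_i$. ∎

### A.6 Proofs of Lemma 8 and Theorem 9

*Lemma 8, part 1.* Let $k=d$. For each tuple $(x_0,\dots,x_d)$, fix a labeling $w$ that $H$ omits on it. Define

$$
\pi_i=-w_i\,(d+1)^{-|\{j\ne i\,:\,y_j\ne w_j\}|}.
$$

If the labels come from $H$, they differ from $w$ in $u\ge1$ places. Then

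$$
\sum_iy_i\pi_i=(d+1)^{-u}\big[u(d+1)-(d+1-u)\big]\ge(d+1)^{-(d+1)} .
$$

For $k=L$, let $\hat y_i$ be the online prediction from (T5). Put $\pi_i=2^{i-L}\hat y_i$ if all earlier predictions were wrong, and $\pi_i=0$ otherwise. One of the $L+1$ predictions is right. If the first right one has index $j$, the sum in (1) equals $2^{-L}\big(2^j-\sum_{i<j}2^i\big)=2^{-L}$.

*Lemma 8, part 2.* Run a separate copy of (T6) on each sample $S_i$. In round $t$, draw $x_j^t\sim D_j^t$ independently for all $j$. Let $f_i^t$ be the rule for slot $i$ that uses $(x_j^t,h(x_j^t))$ in each slot $j\ne i$. Taking the expectation of (1) under $D_0^t\times\dots\times D_k^t$ gives

$$
\mathbb E\sum_{i=0}^k\ \mathbb E_{x\sim D_i^t}\big[h(x)f_i^t(x)\big]\ge\gamma .
$$

Fix draws for which the sum is at least $\gamma$, and give $u^t=hf_i^t$ to copy $i$. After $R$ rounds, some $i$ has average value at least $\gamma/(k+1)$. By (T6) and the choice of $R$, every $x\in S_i$ satisfies

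$$
\frac1R\sum_th(x)f_i^t(x)\ge\frac{\gamma}{k+1}-\sqrt{\frac{2\ln s}{R}}>0 .
$$

So the sign of $\sum_tf_i^t$, which belongs to $\mathcal Z_i$, agrees with $h$ on $S_i$. ∎

*Theorem 9, part 1.* Take $k=d$. Since $\ln\Lambda=O(\log^2s)$, we can choose $s$ with $(d+1)\Lambda e^{-\epsilon s}\le1/2$.

Suppose that $h$ fits $d+1$ tasks, and draw an independent sample $S_i$ from each. The list $\mathcal Z_i$ is independent of $S_i$. By a union bound, with probability at least $1/2$, for every $i$, each member of $\mathcal Z_i$ that agrees with $h$ on $S_i$ disagrees with it on mass at most $\epsilon$ under task $i$. On this event, Lemma 8 shows that one task is $\epsilon$-fitted by a list computed from the others.

Apply Lemma 12 with $q=p-1$, where covering means $\epsilon$-fitting. The procedure draws a sample from each stored task. It outputs $\mathcal Z_i$ for every slot $i$ and every way of filling the other slots with these samples. Thus $K'\le(d+1)p^d\Lambda$.

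Consider $p$ tasks drawn without replacement from $U$, each with its own sample. Some $d+1$ of them are synergistic. With probability at least $1/2$, one of the $p$ tasks is therefore covered by the procedure run on the other $p-1$. By exchangeability, the last task is covered by the procedure run on the first $p-1$ with probability at least $1/(2p)$.

Given those tasks and their samples, the last task is uniform on the rest of $U$. So Lemma 12 applies with $\alpha=1/(2p)$.

*Theorem 9, part 2.* Use the causal predictor with $k=L$. The zoo starts as $\mathcal Z_0$, which depends on no task. When no member $\epsilon$-fits an arriving task, the learner does three things.

1. It chooses and stores $S\in X^s$ with the following property: if a current member $f$ agrees with some $h\in H$ on $S$, then $f$ and $h$ disagree on mass at most $\epsilon$ under this task.
2. It adds a hypothesis that fits the task.
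3. For each $i\le L$, it adds every list $\mathcal Z_i$ obtained by filling slots $0,\dots,i-1$ with stored samples.

While at most $p$ samples are stored, the zoo has at most $p+(L+1)p^L\Lambda=\exp(O(\log^2s))$ members. For a fixed $f$, the sets $\{f\ne h\}$ with $h\in H$ have VC dimension $d\le L$. By (T2) and a union bound over $f$, the sample in step 1 exists once $s$ is large enough in terms of $L,p,\epsilon$.

Suppose that $p$ samples get stored. One hypothesis $h$ fits $L+1$ of the corresponding tasks. Place their samples in slots $0,\dots,L$ in order of arrival. Lemma 8 gives an $i$ and an $f\in\mathcal Z_i$ that agrees with $h$ on $S_i$.

By causality, $f$ was already in the zoo when task $i$ arrived. By step 1, $f$ $\epsilon$-fits that task. So its sample would not have been stored, a contradiction. The zoo therefore grows in at most $p-1$ episodes. ∎

## B Frequently asked questions (FAQs)

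**1. Does the learner need to know the task distributions?** Samples suffice for Theorem 2. With $O((d+\log(n/\delta))/\epsilon^2)$ examples per task, all empirical risks are accurate to $\epsilon/4$ with probability $1-\delta$. The learner can then discretize each empirical distribution to accuracy $\epsilon/4$, and the proofs are unchanged.

**2. Is the threshold only an effect of noise?** The exact threshold $g(H)+1$ is for tasks with arbitrary targets, but noiseless tasks can also require $b=d+1$. Let $H$ contain the functions on $\mathbb N$ with at most $d$ positive inputs. Let task $i$ be uniform on $(i,+1)$ and $(0,-1)$, for $i\in[n]$, with target $0$. Any $d$ tasks are synergistic. Yet for $\epsilon<1/2$, each task needs a model that is nonconstant on its two inputs. A model positive at $0$ separates many of these pairs, so exclude such models from $H$; then $n/d$ models are needed.

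**3. Is voting really needed in Theorem 7?** Selecting a single model does not give the same guarantee. Let $H$ contain the functions that are $+1$ on exactly one of $bk+1$ inputs. For each $k$-subset, take the uniform task on it with label $-1$ and target $0$. Any $b$ tasks are synergistic, and $d=1$. For $\epsilon<1/k$, any $k$ models all fail on one common task, whereas the majority of three distinct models is perfect on every task.
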